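# Multigrade Crude Oil Transportation Planning With Backlogging: A Polynomial Algorithm for Commonly Ranked Costs and the Complexity of Stationary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chu *et al.* gave a polynomial algorithm for shipping one crude oil by identical tankers with backlogging, and left the case of several products open. We study $n$ grades that share the tankers over $T$ periods, with a fixed cost per tanker and linear holding and backlogging costs. This is multi-item lot sizing with joint batch costs and backlogging. We obtain four results: 1) if one ranking of the grades orders both the holding and the backlogging rates in every period, the problem is solvable in strongly polynomial time for arbitrary $n$, and shared storage and backlog limits can be added when all grades have the same holding rate; 2) without such limits, arbitrary stationary rates are handled by dynamic programming in $T^{O(n^24^n)}$ time; 3) when $n$ is part of the input, the problem with stationary costs is strongly NP-hard; and 4) it remains NP-hard with $O(\log T)$ grades whose ratios of backlogging to holding rate are $3$ or $1/3$. Under the Exponential Time Hypothesis, the exponent in 2) cannot be reduced to $2^{o(n)}$.

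**Note to Practitioners**—Products that travel in the same vessels or trucks must be planned together. If the products that cost more to store also cost more to deliver late, an optimal plan can be computed in polynomial time, however many products there are. This is the case when both rates are fixed percentages of the product's price. Two groups of products with different percentages can already make the problem intractable. The results are theoretical, and no computational study is reported.

**Index Terms**—Backlogging, computational complexity, crude oil transportation, dynamic programming, multi-item lot sizing, submodular function.

## I. INTRODUCTION

A refinery usually buys several grades of crude oil, and a depot receives several oil products. When these share a vessel, its charter cost is paid once for the whole cargo. The planner must decide when the tankers arrive and which grades get the space on board. The other grades are delivered early and stored, or delivered late at a penalty.

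Chu *et al.* [1] treat a single grade with stationary costs, an unlimited fleet of identical tankers, and limits on stock and backlog. They reduce the problem to capacitated lot sizing, solve it in $O(T^3)$ time, and name the multi-item problem as a next step. That problem is the subject of this paper.

For a single item, polynomial algorithms go back to Florian and Klein [2] for constant capacity and to Love [3] for bounded inventory. Li *et al.* [4] and Van Vyve [5] treat batches with backlogging. Mehiri *et al.* [6] give a recent general account of dynamic programs over small sets of cumulative quantities.

Anily and Tzur [7] consider several items in identical vehicles without backlogging. Their dynamic program is polynomial for a fixed number of items, with an exponent linear in that number. Even *et al.* [8] and Anily *et al.* [9] obtain polynomial algorithms for any number of items, provided that the holding rates have the same order in all periods. Levi *et al.* [10] show that the problem with general time-varying costs is strongly NP-hard and give a 2-approximation.

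Much less is known with backlogging. Anily *et al.* [9] solve the uncapacitated case under restrictive cost conditions. To our knowledge, the complexity of the capacitated case with stationary costs has remained open, both for a fixed and for an arbitrary number of items. Table I summarizes our answers.

**TABLE I. RESULTS WITH BACKLOGGING** (no storage or backlog limits unless stated)

| Rates | Number of grades | Result |
|---|---|---|
| Commonly ranked | Arbitrary | Strongly polynomial (Theorem 1) |
| Commonly ranked, equal holding rates, shared limits | Arbitrary | Strongly polynomial (Theorem 1) |
| Stationary | $n$ | $T^{O(n^24^n)}$ time (Theorem 2) |
| Stationary | Arbitrary | Strongly NP-hard (Theorem 3) |
| Stationary, two cost ratios | $O(\log T)$ | NP-hard (Theorem 4) |

The ranking condition also appears in the work of Verma and Dessouky [11] on earliness and tardiness scheduling. Our first algorithm uses it to replace the problem by a planar flow problem. The algorithm then draws on the lattice structure of planar flows [12], partial minimization of submodular functions [13], and the proximity argument of Cook *et al.* [14]. Our second algorithm starts from the spanning tree description of Zangwill [15]. Its new ingredient is a bound, independent of $T$, on how often two parts of an optimal tree can alternate in time.

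Section II describes the problem and Section III formulates it. Sections IV and V present the two algorithms. Section VI gives the hardness results, and Section VII concludes.

## II. PROBLEM DESCRIPTION

A supplier port ships $n$ grades directly to a client port over $T\ge2$ periods. The demands are known. A tanker can carry any combination of grades up to its capacity, and a fixed cost is paid whether or not it is full. The number of tankers available in a period may be limited. With an unlimited fleet, several clients can be treated separately, as in [1].

One grade cannot replace another. Each grade has its own holding and backlogging rates, and its inventory is zero at both ends of the horizon. Stationary unit purchase and freight costs add a constant and are omitted.

*Definition 1:* The rates are *stable* if some ordering of the grades sorts the holding rates in every period, and some ordering sorts the backlogging rates in every period. They are *commonly ranked* if one ordering makes both kinds of rates nonincreasing in every period.

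Stationary rates are always stable. They are commonly ranked if, for example, all grades have the same ratio of backlogging to holding rate, or the same holding rate.

## III. MATHEMATICAL FORMULATION

We use the following notation. All data are nonnegative rationals, $a^+=\max(a,0)$, and $a^-=\max(-a,0)$.

| Symbol | Meaning |
|---|---|
| $C>0$ | tanker capacity |
| $K_t$ | cost per tanker in period $t$ |
| $m_t$ | number of tankers available in period $t$, an integer or $\infty$ |
| $D_{it}$ | demand for grade $i$ in period $t$ |
| $h_{it},\,g_{it}$ | holding and backlogging rates |
| $y_t$ | number of tankers used in period $t$ |
| $x_{it}$ | quantity of grade $i$ delivered in period $t$ |
| $I_{it}$ | inventory of grade $i$ at the end of period $t$ |

The problem is

$$\text{Minimize}\quad \sum_t K_ty_t+\sum_{i,t}\left(h_{it}I_{it}^++g_{it}I_{it}^-\right)\tag{1}$$

subject to

$$I_{it}=I_{i,t-1}+x_{it}-D_{it},\qquad I_{i0}=I_{iT}=0,\tag{2}$$

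$$x_{it}\ge0,\qquad \sum_i x_{it}\le Cy_t,\tag{3}$$

$$0\le y_t\le m_t,\qquad y_t\text{ integer}.\tag{4}$$

Only where explicitly stated, we add the *shared limits*

$$\sum_i I_{it}^+\le S_t,\qquad \sum_i I_{it}^-\le B_t.\tag{5}$$

For $n=1$, (1)–(5) contains the model of [1]. Running times count arithmetic operations, comparisons, and roundings to an integer.

Delivering in period $s$ a unit of grade $i$ that is due in period $p$ costs

$$c_{ip}(s)=\sum_{s\le t<p}h_{it}+\sum_{p\le t<s}g_{it}.$$

*Property 1:* For fixed $y$, the least inventory cost in (1)–(4) equals the least cost of assigning the demands to periods, with capacities $Cy_s$ and unit costs $c_{ip}(s)$.

*Proof:* An assignment defines a plan in which $I_{it}$ is the quantity of grade $i$ carried forward across the end of period $t$, minus the quantity carried backward. These two quantities bound $I_{it}^+$ and $I_{it}^-$, respectively. Conversely, serving each grade of a plan in first-in, first-out order gives an assignment for which both bounds are equalities. □

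*Example 1:* Let $C=1$ and $T=6$, with one tanker available in period 1, one in period 6, and no others. Both rates are 2 for grade 1 and 1 for grade 2. One unit of grade 2 is due in period 1, and one unit of grade 1 in period 2. Loading grade 2 first has inventory cost $0+8$. Loading grade 1 first costs $2+5$ and is optimal. At the end of period 1 there is then both stock and backlog. The total inventory is zero, but the plan does not decompose there. □

Both algorithms use the following form of the proximity argument of [14].

*Property 2:* Let $A$ be totally unimodular with $\nu$ columns, and let $z^*$ minimize $cz$ subject to $Az=b$ and $l\le z\le u$. For every feasible $z$, there is a feasible $z'$ such that

$$z'-z\in C\mathbb Z^\nu,\qquad cz'\le cz,\qquad \|z'-z^*\|_\infty\le\nu C.$$

*Proof:* Write $z-z^*=\sum_k\alpha_k\gamma_k$ with at most $\nu$ terms, where $\alpha_k>0$ and each $\gamma_k$ is a circuit of $A$ that is sign-compatible with $z-z^*$. By total unimodularity, we can take $\gamma_k\in\{0,\pm1\}^\nu$. Reducing any of the coefficients $\alpha_k$ toward zero preserves feasibility. In particular, $z^*+\alpha_k\gamma_k$ is feasible, so $c\gamma_k\ge0$. Take $z'=z-\sum_kC\lfloor\alpha_k/C\rfloor\gamma_k$. □

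## IV. A POLYNOMIAL ALGORITHM FOR COMMONLY RANKED RATES

In this section, the grades are numbered so that

$$h_{1t}\ge\dots\ge h_{nt},\qquad g_{1t}\ge\dots\ge g_{nt}\qquad\text{for all }t.\tag{6}$$

We treat two cases together:

- (a) there are no shared limits;
- (b) the limits (5) are imposed, and $h_{1t}=\dots=h_{nt}$ for all $t$.

### A. A Layered Reformulation

Consider a grid with nodes $(i,t)$, where $0\le i\le n$ and $1\le t\le T$. Layer $i\ge1$ carries the demands of grade $i$. Layer 0 represents the common tank, has no demand, and has the rates of grade 1.

The capacity $Cy_t$ enters at $(0,t)$. It can move down for free, and it leaves below layer $n$ if it is unused. Within a layer, it moves forward or backward in time at the rates of that layer.

Let $P_{it}$ be the cumulative flow that enters layer $i$ from above in periods $1,\dots,t$. Thus $P_{n+1,t}$ is the cumulative unused capacity. The signed flow from $(i,t)$ to $(i,t+1)$ is

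$$J_{it}=P_{it}-P_{i+1,t}-\sum_{s\le t}D_{is}.$$

The *layered problem* has the constraints

$$P_{i0}=0,\qquad P_{it}\ge P_{i,t-1},\qquad P_{0t}-P_{0,t-1}\le Cm_t,\qquad J_{iT}=0.$$

In case (a), we add $J_{0t}=0$. In case (b), we add

$$0\le J_{0t}\le S_t,\qquad J_{it}\le0\ \ (i\ge1),\qquad \sum_{i\ge1}J_{it}\ge-B_t.$$

The objective is

$$\sum_t\frac{K_t}{C}(P_{0t}-P_{0,t-1})+\sum_{i=0}^n\sum_t\left(h_{it}J_{it}^++g_{it}J_{it}^-\right).$$

For $Y\in\mathbb Z^T$, let $F(Y)$ be the optimal value with $P_{0t}=CY_t$ for all $t$. Set $F(Y)=+\infty$ if there is no solution.

*Property 3:* Let $Y_t=y_1+\dots+y_t$. In cases (a) and (b), $F(Y)$ is the least cost of a plan with tanker numbers $y$.

*Proof:* Take a plan. In case (a), send the flow $Cy_t-\sum_{k\le i}x_{kt}\ge0$ down from $(i,t)$. Then $J_{0t}=0$ and $J_{it}=I_{it}$ for $i\ge1$, so the costs agree.

In case (b), let $u_{it}=D_{it}+I_{i,t-1}^--I_{it}^-$. This is nonnegative because $I_{it}\ge-I_{i,t-1}^--D_{it}$. Send the flow

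$$Cy_t-\sum_kx_{kt}+\sum_{k>i}u_{kt}\ge0$$

down from $(i,t)$. Since $x_{it}-u_{it}=I_{it}^+-I_{i,t-1}^+$, we obtain $J_{0t}=\sum_iI_{it}^+$ and $J_{it}=-I_{it}^-$ for $i\ge1$. The constraints hold, and the costs again agree.

Conversely, decompose a layered flow into paths and cycles, and keep only the paths that end at a demand. If a path starts at $(0,s)$ and ends at $(i,p)$, deliver its amount as grade $i$ in period $s$. This meets all demands within the capacities.

Such a path visits only layers $0,\dots,i$. If $s\le t<p$, it crosses the end of period $t$ forward, at a rate of at least $h_{it}$ by (6). If $p\le t<s$, it crosses backward, at a rate of at least $g_{it}$. Its unit cost is therefore at least $c_{ip}(s)$.

Moreover, the total quantity that the assignment carries forward across the end of a period is at most the total forward flow there. The same holds backward. By the proof of Property 1, the resulting plan costs no more than the layered flow, and it satisfies (5) in case (b). □

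*Example 1 (Continued):* The capacity of period 1 moves one step forward in layer 1. The capacity of period 6 drops to layer 2 and moves five steps backward. □

### B. Submodularity and the Algorithm

Write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

*Property 4:* For all $Y,Y'\in\mathbb Z^T$,

$$F(Y\vee Y')+F(Y\wedge Y')\le F(Y)+F(Y').$$

*Proof:* Every cost term and constraint of the layered problem is a convex function, possibly infinite, of one difference $P_a-P_b$. Here $P_b$ may be the constant zero. The backlog limit has this form because the sum $\sum_{i\ge1}J_{it}$ telescopes.

Let $P$ and $P'$ be optimal for $Y$ and $Y'$. The values of a given difference in $P\vee P'$ and $P\wedge P'$ lie between its values in $P$ and $P'$, and they have the same sum. Convexity gives the inequality term by term. The first rows of $P\vee P'$ and $P\wedge P'$ are $C(Y\vee Y')$ and $C(Y\wedge Y')$, as required. □

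*Example 2:* Without a common ranking, the least cost of a plan need not be submodular in $Y$. Let $T=4$, $C=1$, and $K_t=0$. One unit with rates $(h,g)=(1,3)$ is due in period 3, and one unit with rates $(3,1)$ is due in period 2. Tankers in periods $\{1,4\}$ give cost 4, and tankers in $\{2,3\}$ give cost 0. The maximum and minimum of the cumulative vectors correspond to $\{1,3\}$ and $\{2,4\}$, which cost 3 each. □

We use two published algorithms.

- Tardos [16] solves linear programs whose constraint matrix has entries in $\{0,\pm1\}$ in strongly polynomial time.
- Schrijver [17] minimizes a submodular function on a family of sets closed under union and intersection. The numbers of operations and function evaluations are polynomial in the size of the ground set. The family is specified by its smallest member and, for each element, the smallest member containing it, if any.

*Theorem 1:* With commonly ranked rates, problem (1)–(4) is solvable in a number of operations polynomial in $n$ and $T$. The same holds for (1)–(5) if, in addition, all grades have the same holding rate in each period.

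*Proof:* Write the layered problem as a linear program, with bounded auxiliary variables for the constrained differences and for $J_{it}^\pm$. Each row has at most one $+1$ and one $-1$ on the variables $P$. The other columns are signed unit vectors. The matrix is therefore totally unimodular, with $\nu=O(nT)$ columns.

Solve this program without integrality conditions. If it is infeasible, so is the problem. Otherwise, let $P^*$ be optimal. By Properties 2 and 3, it suffices to minimize $F$ over

$$\mathcal Y=\left\{Y\in\mathbb Z^T:\ F(Y)<\infty,\ \ |Y_t-P_{0t}^*/C|\le\nu\text{ for all }t\right\}.$$

The layered constraints form a system of difference inequalities. Its projection onto the first row is $P_{0t}-P_{0s}\le\delta_{st}$ for $0\le s,t\le T$, where the $\delta_{st}$ are shortest path distances. Hence, with $Y_0=0$, the set $\mathcal Y$ is described by the box and the inequalities $Y_t-Y_s\le\lfloor\delta_{st}/C\rfloor$. Further shortest path computations decide whether $\mathcal Y$ is empty. They also find its least member and its least member with any prescribed bound $Y_t\ge k$.

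Encode $Y$ as the set of pairs $(t,k)$ such that $k\le Y_t$ and $k$ is an integer in the box for coordinate $t$. The ground set has $O(nT^2)$ elements. By Property 4, the encoded family is closed under union and intersection, and $F$ is submodular on it. Apply [17], evaluating $F$ by [16]. The proof of Property 3 turns the minimizer into an optimal plan. □

The same proof allows bounds on the number of tankers used in any interval of periods, since these are difference inequalities in $Y$. This covers a finite fleet with a fixed round-trip time.

## V. A DYNAMIC PROGRAMMING ALGORITHM FOR A FIXED NUMBER OF GRADES

We now assume only that the rates are stable. We show that, for fixed $n$, polynomially many inventory values modulo $C$ suffice.

### A. Definitions and Properties of Optimal Solutions

For fixed $y$, the problem is an uncapacitated minimum cost flow problem. Period node $t$ supplies $Cy_t$. It has an arc to each demand node $(i,t)$, and an arc to a node $o$ that absorbs unused capacity. Nodes $(i,t)$ and $(i,t+1)$ are joined by a holding arc and a backlogging arc.

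In Properties 5 and 6, we consider an optimal flow for arbitrary supplies and demands. We assume there that all rates are positive and that the two stable orders are strict. A perturbation will justify this in Property 7.

*Definition 2:* A period is *idle* if it sends positive flow to $o$. A pair of periods $s<s'$ is a *link* of grade $i$ if

$$x_{is}>0,\qquad x_{is'}>0,\qquad x_{it}=0\ \ (s<t<s'),\qquad I_{it}\ne0\ \ (s\le t<s').$$

The link *passes over* the points of the open interval $(s,s')$.

The inventory is nonincreasing along a link. Hence there is a period $p\in[s,s']$, called the *apex*, such that $I_{it}>0$ for $s\le t<p$ and $I_{it}<0$ for $p\le t<s'$. Two links of the same grade never pass over a common point.

*Property 5:* No link passes over an idle period. If links $(s,s')$ and $(r,r')$ have apexes $p$ and $q$, and $s<r<s'<r'$, then $q<p$.

*Proof:* Let $(s,s')$ have grade $i$. Move a small quantity $\varepsilon$ of this grade from $a\in\{s,s'\}$ to any period $b$. The change in inventory cost is at most

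$$\varepsilon\,[c_{ip}(b)-c_{ip}(a)].\tag{7}$$

Indeed, the terms for $s\le t<s'$ are exact, by the signs of the inventories. An affected period before $s$ gains inventory, which costs at most $\varepsilon h_{it}$. An affected period from $s'$ onward loses inventory, which costs at most $\varepsilon g_{it}$.

If $s<b<s'$, then (7) is negative for at least one choice of $a$. Thus $b$ is not idle.

Now let $(r,r')$ have grade $j$, which must differ from $i$. Put $f=c_{ip}-c_{jq}$. For $a\in\{s,s'\}$ and $b\in\{r,r'\}$, we can move grade $i$ from $a$ to $b$ and grade $j$ from $b$ to $a$. By (7) and optimality, $f(a)\le f(b)$. In particular,

$$f(s)\le f(r),\qquad f(r)\ge f(s'),\qquad f(s')\le f(r').\tag{8}$$

The increments of $f$ are

$$f(t+1)-f(t)=\begin{cases}h_{jt}-h_{it},&t<\min(p,q),\\ g_{it}+h_{jt},&p\le t<q,\\ -h_{it}-g_{jt},&q\le t<p,\\ g_{it}-g_{jt},&t\ge\max(p,q).\end{cases}$$

They fall into at most three consecutive ranges. By strict stability, the sign is constant and nonzero in each range. By (8), the signs $+,-,+$ occur in this order. The middle range is therefore nonempty and negative, which means $q<p$. □

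For disjoint nonempty sets of periods $R$ and $W$, list $R\cup W$ in increasing order. Let $\operatorname{alt}(R,W)$ be the number of consecutive pairs in this list that have one member in each set.

*Property 6:* If each of $R$ and $W$ is connected by links between its own members, then $\operatorname{alt}(R,W)\le4^n$.

*Proof:* Fix connecting sets of links for $R$ and $W$, and consider the real interval

$$\Omega=[\min R,\max R]\cap[\min W,\max W].$$

We prove by induction on $d$ that $\operatorname{alt}(R,W)\le4^d$ if at most $d$ of these links pass over each point of $\Omega$. The hypothesis holds with $d=n$.

If $\Omega$ is empty, then $\operatorname{alt}(R,W)=1$. Otherwise, every point of $\Omega$ lies outside at least one of the two sets, so a link of that set passes over it. In particular, $d\ge1$.

Choose a minimal family of links whose open intervals cover $\Omega$, and sort it as $(s_1,s_1'),(s_2,s_2'),\dots$ by left endpoint. If it has at least three members, minimality gives

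$$s_1<s_2<s_1'\le s_3<s_2'<s_3'.$$

Let $p_1,p_2,p_3$ be the apexes. Property 5 gives $s_3\le p_3<p_2<p_1\le s_1'$, a contradiction. Hence at most two links cover $\Omega$.

Delete these links. The sets split into connected parts, which form at most four pairs $(R',W')$ with $R'\subseteq R$ and $W'\subseteq W$. The interval of each pair is contained in $\Omega$, so the pair satisfies the hypothesis with $d-1$. Every consecutive pair counted by $\operatorname{alt}(R,W)$ is counted by some $\operatorname{alt}(R',W')$. Thus $\operatorname{alt}(R,W)\le4\cdot4^{d-1}$. □

Let $\mathcal D$ be the set of all sums $\sum_i\sum_{t\in U_i}D_{it}$ in which each $U_i$ is a union of at most $4^n+1$ intervals of periods, possibly none. Then

$$|\mathcal D|\le(T+1)^{2n(4^n+1)}.$$

*Property 7:* Suppose that the rates are stable. For every feasible $y$, there is a cheapest plan with tanker numbers $y$ in which every $I_{it}$ belongs to $\pm\mathcal D+C\mathbb Z$.

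*Proof:* Perturb the rates so that they are positive and both orders are strict. Perturb the supplies and demands so that all are positive and no proper nonempty set of nodes is balanced. As the perturbations tend to zero, some basis is optimal infinitely often, and it is then optimal for the original data. Fix this basis and one such perturbation. The perturbed flow is positive exactly on the edges of the basis, which form a spanning tree.

Consider the basic solution for the original data. If the edge between $(i,t)$ and $(i,t+1)$ is not in the tree, then $I_{it}=0$. Otherwise, delete this edge and let $U$ be the component that does not contain $o$. Flow conservation shows that $I_{it}$ is congruent modulo $C$ to plus or minus the total demand in $U$. It suffices to show that the demand nodes of each grade in $U$ form at most $4^n+1$ intervals.

If $U$ contains no period node, it is one interval of one grade. Otherwise, let $R$ be its set of period nodes. From here on, links and idle periods refer to the perturbed flow.

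Call a maximal run of demand nodes joined by the remaining tree edges a *block*. Every block is adjacent to a period node within its time range. Consecutive period nodes adjacent to the same block form a link. Therefore $R$ is connected by links and contains no idle period, while every period outside $R$ is connected to an idle period by links that avoid $R$.

By Property 5, no idle period lies between $\min R$ and $\max R$, and no path of links can jump over an idle period. Each period of this range that is outside $R$ is thus connected, avoiding $R$, to the nearest idle period on the left or on the right. These periods are contained in at most two connected sets $W_1,W_2$ disjoint from $R$.

Each gap between two maximal intervals of $R$ contributes at least 2 to $\operatorname{alt}(R,W_1)+\operatorname{alt}(R,W_2)$. By Property 6, $R$ consists of at most $4^n+1$ intervals.

Finally, choose one adjacent period for each block of a given grade. These periods appear in the same order as the blocks. A block lies in $U$ exactly when its period lies in $R$. The bound on the number of intervals follows. □

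### B. The Recursion

*Theorem 2:* With stable rates, and in particular with stationary rates, problem (1)–(4) is solvable in $T^{O(n^24^n)}$ operations.

*Proof:* The problem is feasible exactly when $C\sum_tm_t\ge\sum_{i,t}D_{it}$. Write its linear relaxation in the variables $Cy_t$, $x_{it}$, $I_{it}^\pm$, and the unused capacities. This is a network flow problem with $\nu\le(3n+2)T$ columns. Compute an optimal solution, with inventories $I^*$.

Apply Property 2 to an optimal plan given by Property 7. This preserves all residues modulo $C$, including the integrality of $y$. Hence some optimal plan has each $I_{it}$ in the set

$$V_{it}=(\pm\mathcal D+C\mathbb Z)\cap[I_{it}^*-2\nu C,\ I_{it}^*+2\nu C].$$

This set has at most $2(4\nu+1)|\mathcal D|$ elements.

The states of period $t$ are the vectors $I\in\prod_iV_{it}$, and the only state in periods 0 and $T$ is zero. Set $E_0(0)=0$ and

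$$E_t(I)=\sum_i\left(h_{it}I_i^++g_{it}I_i^-\right)+\min_{I'}\left\{E_{t-1}(I')+K_t\left\lceil\frac{\sum_ix_i}{C}\right\rceil\right\},$$

where $x_i=I_i-I_i'+D_{it}$. The minimum is over the states $I'$ of period $t-1$ for which $x\ge0$ and $\sum_ix_i\le Cm_t$.

Every sequence of transitions is a feasible plan, and one of them is optimal. Thus $E_T(0)$ is the optimal cost, and backtracking recovers a plan. There are at most $T\,[2(4\nu+1)|\mathcal D|]^{2n}=T^{O(n^24^n)}$ transitions. □

## VI. HARDNESS WITH STATIONARY COSTS

Throughout this section, the fleet is unlimited and $K_t=K$, as in [1]. There are no storage or backlog limits.

### A. An Auxiliary Problem

*Definition 3:* An instance of the *site problem* has the following integer data.

- Each *order* $j$ has a grade, a due period, a quantity $d_j>0$, and a price $\pi_j$. Its *curve* is $\varphi_j(t)=\pi_j-c_j(t)$, where $c_j$ is its unit delivery cost from Section III.
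- Each *site* $u$ has an interval of periods $[a_u,b_u]$, a supply $\sigma_u>0$, and an affine function $\lambda_u$.

Total supply equals total order quantity. Any two site intervals are at distance at least $12w$, where $w=1+\sum_u(b_u-a_u)$.

One must choose a period $s_u\in[a_u,b_u]$ for each site and an assignment $f_{uj}\ge0$ of the supplies to the orders, so as to minimize

$$\sum_{u,j}f_{uj}\,[\lambda_u(s_u)-\varphi_j(s_u)].\tag{9}$$

We call the bracket a *reduced cost*. For stationary rates $(h,g)$, a curve is a *tent*: it rises with slope $h$ until the due period and then falls with slope $-g$.

*Property 8:* The site problem reduces in polynomial time to (1)–(4) with the same horizon, an unlimited fleet, and a stationary tanker cost. The reduction adds one grade, with stationary rates $(M,3M)$, where $M$ exceeds all other rates. Polynomially bounded data remain polynomially bounded.

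*Proof:* See Appendix I.

### B. Arbitrarily Many Grades

*Theorem 3:* Problem (1)–(4) with stationary costs and an unlimited fleet is strongly NP-hard when $n$ is part of the input.

*Proof:* See Appendix II.

Without backlogging, the same problem is polynomial [8], [9].

### C. Logarithmically Many Grades

The next construction doubles the number of alternations each time two grades are added. Define a red tent and a blue tent by

$$\varphi^{\rm r}(t)=\min(t,\,4-3t),\qquad \varphi^{\rm b}(t)=\min(4+3t,\,-t).$$

They have the rates of Example 2. The family $\mathcal F_0$ consists of these two tents, called its *roots*. The family $\mathcal F_k$ consists of the same two roots and two copies of $\mathcal F_{k-1}$. The copies keep their colors and are obtained by replacing each tent $\varphi(t)$ with

$$\tfrac14\varphi(12(t+2))\qquad\text{and}\qquad\tfrac14\varphi(12(t-2)),$$

respectively. The tents at depth $j$ have rates $(3^j,3^{j+1})$ or $(3^{j+1},3^j)$.

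Let $\Phi_k$ be the pointwise maximum of $\mathcal F_k$. A *contact* is a point at which exactly two tents attain $\Phi_k$.

*Property 9:* The family $\mathcal F_k$ has the following contacts in $[-3,3]$:

1. contacts between red tents that join all red tents in a tree, and likewise for blue;
2. $2^{k+1}-1$ mixed contacts. Within distance $12^{-k}$ of each, $\Phi_k$ is a symmetric V with its minimum at the contact. Only the blue tent attains the left branch, and only the red tent attains the right branch.

These contacts and all tent peaks occur at multiples of $1/(3\cdot12^k)$.

*Proof:* We use induction, adding two claims. First, $\Phi_k(t)\ge-|t|$ for all $t$. Second, equality holds for $|t|>3$, where the maximum is attained only by the red root on the left and only by the blue root on the right. For $k=0$, all statements are immediate. In this case $\Phi_0(t)=|t|$ on $[-1,1]$, and the mixed contact is 0.

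For $k\ge1$, the maximum of the left copy is at least $-3|t+2|$, with equality when $|t+2|>1/4$. Comparing linear functions shows that this maximum exceeds $\Phi_0$ on $(-3,-5/3)$, equals $\Phi_0$ at the endpoints, and is smaller elsewhere. The same holds for the right copy on $(5/3,3)$.

The contacts of the copies lie within distance $1/4$ of $\pm2$. They and their V-shaped neighborhoods are therefore preserved, as is the mixed contact at 0.

The red root meets the red roots of the two copies at $-3$ and $5/3$. The blue root meets their blue roots at $-5/3$ and $3$. No other tent attains the maximum at these four points. This gives the two trees and $2(2^k-1)+1$ mixed contacts. The added claims and the statement about multiples follow directly from the construction. □

The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables. By the sparsification lemma [18] and the standard reduction from 3-SAT, it implies that PARTITION with $N$ numbers of $O(N)$ bits cannot be solved in $2^{o(N)}$ time.

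*Theorem 4:* Problem (1)–(4) with stationary costs and an unlimited fleet is NP-hard even when all of the following hold:

- $n=O(\log T)$;
- every ratio $g_i/h_i$ is $3$ or $1/3$;
- each pair $(h_i,g_i)$ is componentwise comparable with all other pairs except at most one.

Under ETH, the problem has no algorithm with running time $\ell^{\,2^{o(n)}}$, where $\ell$ is the input length.

*Proof:* Take a PARTITION instance [19] with positive integers $\sigma_1,\dots,\sigma_N$ of sum $2A$. Let $k\ge1$ be least such that $2^{k+1}-1\ge N$. Put $L=24N+14$.

Stretch both axes of $\mathcal F_k$ by the factor $3\cdot12^kL$, and translate time so that the image of $[-3,3]$ is the horizon $[1,T]$. The slopes are unchanged. The peaks and the contacts of Property 9 now have integer coordinates, and these contacts are at least $L$ apart. Let $\Phi$ denote the new maximum.

Create the following sites and orders.

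- Each tree contact $z$ is a one-period site, with supply $2A$ and constant function $\Phi(z)$.
- Each number $\sigma_u$ receives its own mixed contact $z_u$. Its site is $[z_u-1,z_u+1]$, with supply $\sigma_u$ and constant function $\Phi(z_u-1)=\Phi(z_u+1)$.
- Each tent is an order. Its quantity is $A$ times its degree in its tree, plus an extra $A$ for each of the two roots of $\mathcal F_k$.

Supplies and quantities balance. The sites are at distance at least $L-2=12w$, and all reduced costs are nonnegative.

Suppose that (9) is zero. A tree site then serves only its two tents. Site $u$ either chooses $z_u+1$ and gives all its supply to a red tent, or chooses $z_u-1$ and gives it all to a blue tent. The red quantities exceed the supplies of the red tree sites by $A$. Hence the numbers given to red sum to $A$.

Conversely, take a partition and give one half to each color. For a tent $j$ other than a root, let $q_j\in[0,A]$ be the total that its subtree receives in this way. Let the site between $j$ and its parent give $A-q_j$ to $j$ and $A+q_j$ to the parent. Every order then receives exactly its quantity, and (9) is zero.

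Tents with equal rates are orders of the same grade. Property 8 therefore gives an instance with $n=2k+3=2\log_2N+O(1)$ grades. Its horizon is at least $12^k$ and polynomial in $N$. Only the two grades of the same depth are incomparable. This proves the first statement.

For numbers of $O(N)$ bits, the input length is polynomial in $N$. An $\ell^{\,2^{o(n)}}$ algorithm would solve PARTITION in $N^{N^{o(1)}}=2^{o(N)}$ time, contrary to ETH. □

The site problem also shows that stability cannot be dropped from Theorem 2, unless P = NP.

*Corollary 1:* With arbitrary time-varying rates, (1)–(4) is NP-hard for $n=3$.

*Proof:* Use the same PARTITION instance and the same $L$, with $T=(N+1)L$. Site $u$ is $[uL-1,uL+1]$, with supply $\sigma_u$ and $\lambda_u(t)=2t+1$. Let $\psi(uL\pm1)=\pm1$ for $1\le u\le N$, and let $\psi=0$ in all other periods.

Two orders of quantity $A$ are due in period $T$ and have curves $2t\pm\psi(t)$. Their holding rates lie in $\{1,2,3\}$, and their backlogging rates are irrelevant. The reduced costs are $1\mp\psi(t)$. Hence (9) can be zero exactly when the numbers can be partitioned. Apply Property 8. □

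## VII. CONCLUSION

This paper studies tanker planning with backlogging when several grades share the vessels. With commonly ranked rates, the problem is strongly polynomial for any number of grades. With arbitrary stationary rates, it is polynomial for each fixed number of grades and strongly NP-hard in general. In the latter setting, our exponent is exponential in the number of grades, and ETH rules out a subexponential one.

Storage and backlog limits are covered only when they are shared, the holding rates are equal, and the backlogging rates keep the same order over time. Shared limits with unequal holding rates, and separate tanks for each grade, remain open. It would also be useful to replace the general submodular minimization in Theorem 1 by a faster special-purpose method.

## APPENDIX I
## PROOF OF PROPERTY 8

Let there be $N$ sites, with total supply $Q$. Let $\beta_u$ be the slope of $\lambda_u$. Let $\rho\ge1$ be an integer that bounds all rates and all $|\beta_u|$. Set

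$$C=2Q,\qquad M=\rho T,\qquad K=MCw.$$

Keep the orders as demands, and add an *anchor grade* with rates $(M,3M)$. For site $u$, put $\alpha_u=C-\sigma_u\ge C/2$ and $\delta_u=\sigma_u\beta_u/(4M)$. The anchor grade has demand $\alpha_u/4+\delta_u$ in period $a_u$ and demand $3\alpha_u/4-\delta_u$ in period $b_u$. These are added together if $a_u=b_u$. Both are nonnegative because $|\delta_u|\le\sigma_u/4\le\alpha_u/4$.

Serving these two demands from $s\in[a_u,b_u]$ costs

$$M(3\alpha_u/4-\delta_u)(b_u-a_u)+\sigma_u\beta_u(s-a_u).\tag{10}$$

We work with assignments, as Property 1 allows, and establish three facts about an optimal plan.

*1) There is one full tanker near each site.* The total demand is $NC$. Placing one tanker at each $a_u$ gives an inventory cost of at most $MC(w-1)+\rho TQ<K$. An optimal plan therefore uses exactly $N$ tankers, all full, and has inventory cost less than $K$.

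If all tankers were at distance at least $2w$ from some site, its anchor demand would cost at least $M(C/2)(2w)=K$. Hence each site has a tanker at distance less than $2w$. By the separation of the sites, this matches sites and tankers one to one.

*2) Each tanker carries all the anchor demand of its site.* An anchor unit costs less than $9Mw$ on its own tanker and more than $10Mw$ on any other. Suppose that a total of $\eta>0$ anchor units travel on other tankers. Returning them to their own tankers saves more than $M\eta$. It displaces at most $\eta$ units of the other grades. These can be placed in the freed space at an extra cost of at most $\rho T\eta=M\eta$. This contradicts optimality. Thus tanker $u$ carries exactly $\sigma_u$ units of the original orders.

*3) Each tanker arrives within its site interval.* Otherwise, moving it one period toward the interval saves at least $M\alpha_u\ge MQ$. The cost of its other cargo rises by at most $\rho\sigma_u<MQ$.

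The plans with these three properties correspond exactly to the solutions of the site problem. By (10), the cost of such a plan is a constant plus

$$\sum_u\sigma_u\beta_u(s_u-a_u)+\sum_{u,j}f_{uj}c_j(s_u).$$

This differs from (9) by a computable constant.

Multiplying $C$, $K$, and all demands by $4M$ makes the data integral and multiplies every cost by $4M$. All resulting numbers are bounded by a polynomial in $T$, $Q$, and $\rho$. □

## APPENDIX II
## PROOF OF THEOREM 3

We reduce from ONE-IN-THREE 3SAT without negated literals, which is NP-complete [19, problem LO4]. There are $N_1$ variables and $N_2$ clauses of three distinct variables, and every variable occurs in some clause. The question is whether an assignment makes exactly one variable of each clause true. Put

$$N=N_1+2N_2,\qquad \omega=14N^2,\qquad L=40N\omega,\qquad T=3(N+1)^2L.$$

For $1\le v\le N$, let $\tau_v(t)=4vt-2v^2L$. This is the tangent to the parabola $2t^2/L$ at $vL$, and

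$$\tau_{v'}(v'L+\xi)-\tau_v(v'L+\xi)=2d^2L+4d\xi,\qquad d=v'-v.\tag{11}$$

*Sites.* Variable $v$ has the site $[vL-\omega,vL+\omega]$, with function $\tau_v$. Its supply is the number of clauses that contain $v$. We associate with it two rising lines

$$\ell_v^\pm(t)=\tau_v(t)\pm(t-vL)-\omega.$$

For $1\le k\le2N_2$, there is a *clause site* in the single period $T-kL$, with the falling function $r_k(t)=\tau_k(T-t)$. Its supply is 2 if $k$ is odd and 1 if $k$ is even.

Here $w=1+2N_1\omega$, and all sites are at distance at least $L-2\omega\ge12w$.

*Orders.* Each occurrence of a variable $v$ in a clause $e$ gives two unit orders, each with its own grade. The positive order uses the lines $\ell_v^+$ and $r_{2e-1}$. The negative order uses $\ell_v^-$ and $r_{2e}$. Total supply and total quantity are both $6N_2$.

Consider an order with lines $\ell$ and $r$. Its holding rate is the slope of $\ell$, and its backlogging rate is minus the slope of $r$. Both are positive, and their sum is at most $9N$.

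Let $t_0=(N+1)L\le T/3$. Using $\tau_v(t)\le2t^2/L$ for the upper bounds, we have

$$\ell(t_0)\le T<4(T-t_0)-2N^2L\le r(t_0),$$

$$r(T-t_0)<T<3(T-t_0)-2N^2L-\omega\le\ell(T-t_0).$$

The two lines therefore cross between $t_0$ and $T-t_0$, after all variable sites and before all clause sites. Let the due period $p$ be the crossing time rounded down, and let the price be $\ell(p)$. The curve of the order equals $\ell$ on the variable sites. On the clause sites it equals $r-\varepsilon$, where $\varepsilon=r(p)-\ell(p)\in[0,9N)$.

*Reduced costs.* By (11), a positive or negative order of variable $v$ has the following reduced costs.

- At its own variable site, in period $vL+\xi$, the reduced cost is $\omega-\xi$ for a positive order and $\omega+\xi$ for a negative order.
- At the site of a variable $v+d$ with $d\ne0$, it is at least $2d^2L-4|d|\omega-|d|L\ge\omega$.
- At its own clause site, it lies in $[0,9N)$.
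- At any other clause site, it is at least $2L\ge\omega$.

All are nonnegative. We show that the optimum of (9) is less than $\omega$ exactly when the required assignment exists.

Given such an assignment, let each true variable choose period $vL+\omega$ and serve its positive orders. Let each false variable choose $vL-\omega$ and serve its negative orders. Each clause has two positive orders and one negative order left, and its two sites serve them. The total is less than $27NN_2<\omega$.

Conversely, suppose that the optimum is less than $\omega$. Once the periods are fixed, the remaining transportation problem has an integral optimal solution. Each order is then served entirely by one site, at a reduced cost below $\omega$. This site must be its own variable site or its own clause site.

At least one of $\omega-\xi$ and $\omega+\xi$ is at least $\omega$, so a variable site serves orders of one sign only. Its supply forces it to serve all its orders of that sign. Call the variable true if the sign is positive. Clause site $2e-1$ serves exactly two of the three positive orders of clause $e$. Hence exactly one variable of that clause is true.

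The horizon and all numbers are polynomial in $N$, and all rates are stationary. Property 8 completes the proof. □

## REFERENCES

[1] C. Chu, F. Chu, M. Zhou, H. Chen, and Q. Shen, "A polynomial dynamic programming algorithm for crude oil transportation planning," *IEEE Trans. Autom. Sci. Eng.*, vol. 9, no. 1, pp. 42–55, 2012.

[2] M. Florian and M. Klein, "Deterministic production planning with concave costs and capacity constraints," *Manage. Sci.*, vol. 18, no. 1, pp. 12–20, 1971.

[3] S. F. Love, "Bounded production and inventory models with piecewise concave costs," *Manage. Sci.*, vol. 20, no. 3, pp. 313–318, 1973.

[4] C.-L. Li, V. N. Hsu, and W.-Q. Xiao, "Dynamic lot sizing with batch ordering and truckload discounts," *Oper. Res.*, vol. 52, no. 4, pp. 639–654, 2004.

[5] M. Van Vyve, "Algorithms for single-item lot-sizing problems with constant batch size," *Math. Oper. Res.*, vol. 32, no. 3, pp. 594–613, 2007.

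[6] E.-M. Mehiri, N. Absi, and E. Suzanne, "Grid theory and polynomiality in dynamic lot-sizing," arXiv:2610.03559, 2026.

[7] S. Anily and M. Tzur, "Shipping multiple items by capacitated vehicles: An optimal dynamic programming approach," *Transp. Sci.*, vol. 39, no. 2, pp. 233–248, 2005.

[8] G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, and M. Sviridenko, "Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs," *ACM Trans. Algorithms*, vol. 4, no. 3, 2008.

[9] S. Anily, M. Tzur, and L. A. Wolsey, "Multi-item lot-sizing with joint set-up costs," *Math. Program.*, vol. 119, no. 1, pp. 79–94, 2009.

[10] R. Levi, A. Lodi, and M. Sviridenko, "Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities," *Math. Oper. Res.*, vol. 33, no. 2, pp. 461–474, 2008.

[11] S. Verma and M. Dessouky, "Single-machine scheduling of unit-time jobs with earliness and tardiness penalties," *Math. Oper. Res.*, vol. 23, no. 4, pp. 930–943, 1998.

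[12] S. Khuller, J. Naor, and P. Klein, "The lattice structure of flow in planar graphs," *SIAM J. Discrete Math.*, vol. 6, no. 3, pp. 477–490, 1993.

[13] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, no. 2, pp. 305–321, 1978.

[14] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, pp. 251–264, 1986.

[15] W. I. Zangwill, "A backlogging model and a multi-echelon model of a dynamic economic lot size production system—A network approach," *Manage. Sci.*, vol. 15, no. 9, pp. 506–527, 1969.

[16] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.*, vol. 34, no. 2, pp. 250–256, 1986.

[17] A. Schrijver, "A combinatorial algorithm minimizing submodular functions in strongly polynomial time," *J. Combin. Theory Ser. B*, vol. 80, no. 2, pp. 346–355, 2000.

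[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, pp. 512–530, 2001.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. San Francisco, CA: Freeman, 1979.
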